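\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exam}[thm]{Example}
\newcommand{\F}{\mathbb F}
\newcommand{\acc}{\mathrm{acc}}
\newcommand{\rej}{\mathrm{rej}}

\begin{document}
\title{Irrational Capacities of $3$s$/n$t Sum-Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a sum-network, every terminal must recover the sum of the source messages over a finite field. Rai and Das conjectured that with three sources and any number of terminals ($3$s$/n$t), every capacity strictly between $0$ and $1$ has the form $k/(k+1)$. We show that this fails already for terminal-separable networks, whose scalar linear solvability can be decided in polynomial time. Every rational number in $[5/6,1)$ is the zero-error capacity of such a network. So is every real number in $[8/9,1)$ that can be computed to within $2^{-t}$ in time $2^{o(t)}$. This includes all algebraic numbers in that interval, as well as $e/3$ and $3/\pi$. The upper bounds hold for nonlinear codes, and linear codes approach them over every finite field. The same graphs give ordinary three-message networks with irrational coding capacity. Moreover, for each fixed rational $R\in(8/9,1)$, it is undecidable whether a terminal-separable $3$s$/n$t sum-network has capacity at least $R$.
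\end{abstract}

\section{Introduction}
Network coding \cite{Ahlswede00} can deliver a function of the messages in place of the messages themselves. The basic case is a sum-network, in which all terminals ask for the sum over a finite field. With two sources or two terminals, rate one is achievable whenever every source reaches every terminal \cite{Rama08}. With three sources, this condition guarantees rate $2/3$ \cite{RDS10}. Shenvi and Dey \cite{Shenvi10} proved that the capacity of a $3$s$/3$t sum-network is $0$, $2/3$ or at least $1$.

Two lines of work suggested that three sources remain simple when there are more terminals. Song, Yuen, Cai and Feng \cite{Song14,Song15} introduced terminal-separable $3$s$/n$t networks and characterized their scalar linear solvability by a polynomial time test. Rai and Das \cite{RaiDas13} constructed $3$s$/n$t networks of capacity $k/(k+1)$ for every $k\geq2$, and conjectured that no other value strictly between $0$ and $1$ occurs. The known constructions with an arbitrary rational capacity use an unbounded number of sources \cite{RaiDas13b,Tripathy}.

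In this paper, we show that terminal-separable $3$s$/n$t networks attain every capacity in $[8/9,1)$ that is computable in subexponential time, and every rational capacity in $[5/6,1)$. This disproves the conjecture for three sources. It also settles a question about ordinary networks. Cannons, Dougherty, Freiling and Zeger \cite{Cannons06} proved that routing capacities are rational and left open whether coding capacities are. Our graphs show that they can be transcendental.

Irrational capacities were known for nonlinear target functions such as the arithmetic sum \cite{Appuswamy11}, and Gaussian networks can have noncomputable capacities \cite{Wydaeghe}. We know of no earlier irrational example with error-free unit links and linear demands. Undecidability is known for network solvability \cite{Li22}, for almost entropic vectors \cite{Yashfe25}, and for linear information inequalities and index coding rates \cite{Bag26}. Our proofs do not use these results.

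The main difficulty is that all links have the same capacity and all sources have the same rate. Lowering the rate loosens every constraint at once, so no part of the network can be assumed to work exactly. We therefore construct information inequalities that hold without any hypothesis and have a prescribed optimal constant, and then turn them into networks. Three earlier ideas are used. Entropy constraints were translated into networks, with prescribed unequal link capacities, by Chan and Grant \cite{Chan08}. Gluing copies of a distribution is due to Zhang and Yeung \cite{ZY98} and was iterated by Mat\'u\v s \cite{Matus07}. Prescribing a normalized dimension by the runs of a machine comes from Grabowski's work on the Atiyah problem \cite{Grabowski14}.

Section II fixes the model. Section III develops the network constructions. Section IV supplies the information inequalities and proves the main result, and Section V concludes. Two longer proofs are placed in the appendices.

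\section{Models and Notations}
A $3$s$/n$t sum-network is a finite directed acyclic graph with sources $s_1,s_2,s_3$ and $n$ terminals. Let $\F$ be a finite field.

\begin{defn}[Code and Capacity]
In a $(d,c)$ \emph{code}, source $s_i$ holds $X_i\in\F^d$. Each link carries an element of $\F^c$, which is an arbitrary function of the data available at its tail. Every terminal must recover $X_1+X_2+X_3$ for all values of the messages. The \emph{capacity} is the supremum of $d/c$ over all codes. The \emph{linear capacity} is the supremum over $\F$-linear codes.
\end{defn}

A network \emph{realizes} $R$ if its capacity and its linear capacity both equal $R$ over every finite field.

We recall the terminology of \cite{Song14}. Each source has an imaginary incoming link, and each terminal has an imaginary outgoing link. The basic region decomposition partitions the links into regions, each with a leading link. Every other link of a region has all its incoming links in that region. The leading link is either a source link or has incoming links in at least two regions, called the parents. The source regions are $S_1,S_2,S_3$, and $\Pi$ is the set of regions reached by at most two sources. A network is \emph{terminal-separable} if no region outside $\Pi$ reaches two terminal regions.

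All random variables take finitely many values, and logarithms have base $|\F|$. For variables $Y_v$ and a set $A$ of indices, write $Y_A=(Y_v)_{v\in A}$. A \emph{form} is an expression
$$L=\sum_{A\neq\emptyset}\lambda_AH(Y_A),\qquad\lambda_A\in\mathbb Z.$$
Its \emph{size} is $\|L\|=\sum_A|\lambda_A|\,|A|$. For any set function $g$, put $L(g)=\sum_A\lambda_Ag(A)$. We call $\rho$ a \emph{regular rank function} if, over every finite field, there are subspaces $Y_v$ of a vector space with $\dim\langle Y_A\rangle=\rho(A)$ for all $A$. Here $\langle\cdot\rangle$ denotes the span.

\begin{defn}
A real number is \emph{subexponentially computable} if a Turing machine, given $t$, outputs a rational number within $2^{-t}$ of it in time $2^{o(t)}$.
\end{defn}

Real algebraic numbers, $e$ and $\pi$ have this property, since they can be approximated in polynomial time.

\section{Region Graphs and Entropy Constraints}
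This section describes the networks we use and shows how they enforce linear constraints on entropies.

\subsection{Schemes and Their Networks}
\begin{defn}[Scheme]\label{scheme}
A \emph{scheme} consists of two disjoint finite sets $\mathcal P$ and $\mathcal W$, a family of \emph{ties} $(\Theta,W)$ with $\emptyset\neq\Theta\subseteq\mathcal P$ and $W\in\mathcal W$, and a family of nonempty sets $\Gamma\subseteq\mathcal W$, called \emph{covers}.

Its network has a link for each $P\in\mathcal P$, whose tail is fed by $s_2$ and $s_3$, and a link for each $W\in\mathcal W$, whose tail is fed by $s_1$ and $s_3$. There are three kinds of terminals:
\begin{itemize}
\item[(1)] for each $P\in\mathcal P$, one fed by $s_1$ and $P$;
\item[(2)] for each tie $(\Theta,W)$, one fed by $W$ and the links in $\Theta$;
\item[(3)] for each cover $\Gamma$, one fed by $s_1$, $s_2$ and the links in $\Gamma$.
\end{itemize}
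Each feed is a separate link, leaving the source or the head of the link named.
\end{defn}

Each $P$ leads a region with parents $S_2,S_3$, and each $W$ leads a region with parents $S_1,S_3$. The only regions outside $\Pi$ are the individual terminal links. Hence the network is terminal-separable.

Given a code, take the messages independent and uniform, and identify each link with the random variable it carries. Put
$$h(\,\cdot\,)=H(\,\cdot\mid X_1,X_2+X_3),\qquad\sigma=c-d.$$

\begin{lem}\label{conv}
For every $(d,c)$ code, every $P\in\mathcal P$, every tie $(\Theta,W)$ and every cover $\Gamma$,
$$h(P)\leq\sigma,\qquad h(W\mid\Theta)\leq\sigma,\qquad h(\Gamma)\geq d.$$
\end{lem}
\begin{IEEEproof}
The variable $P$ depends only on $(X_2,X_3)$. Setting $X_1=0$ at its terminal shows that $P$ determines $X_2+X_3$. Thus $h(P)=H(P)-d\leq\sigma$.

For a tie, $(\Theta,W)$ determines both the sum and $X_2+X_3$, so it determines $X_1$. Since $X_1$ is independent of $\Theta$,
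$$h(W\mid\Theta)=H(W\mid\Theta,X_1)=H(W\mid\Theta)-d\leq\sigma.$$

A cover $\Gamma$ does not depend on $X_2$. Setting $X_2=0$ at its terminal shows that $(\Gamma,X_1)$ determines $X_3$. Hence $h(\Gamma)\geq h(X_3)=d$.
\end{IEEEproof}

For an integer $\sigma\geq1$, a \emph{$\sigma$-arrangement} assigns to each element of $\mathcal P\cup\mathcal W$ a subspace of a finite-dimensional $\F$-vector space, denoted by the same letter, so that
$$\dim P\leq\sigma,\qquad\dim\langle\Theta,W\rangle-\dim\langle\Theta\rangle\leq\sigma$$
for all $P\in\mathcal P$ and all ties $(\Theta,W)$.

\begin{lem}\label{ach}
If a $\sigma$-arrangement satisfies $\dim\langle\Gamma\rangle\geq d$ for every cover, then the network has an $\F$-linear code of rate $d/(d+\sigma)$.
\end{lem}
\begin{IEEEproof}
Extend scalars to a large finite extension $\mathbb K$ of $\F$. Choose a linear map from the ambient space to the space of linear functionals of $X_3\in\mathbb K^d$ that is onto on every $\langle\Gamma\rangle$. Replace all subspaces by their images. This is still a $\sigma$-arrangement.

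For each $W$, choose $\sigma$ functionals in $W$ that generate $W$ modulo $\langle\Theta\rangle$ for every tie $(\Theta,W)$. Both choices amount to avoiding the zeros of finitely many nonzero polynomials, so they are possible when $\mathbb K$ is large.

Link $P$ carries $X_2+X_3$ and the values of a basis of $P$. Let $y_W\in\mathbb K^d$ list the values of a basis of $W$, padded with zeros. Link $W$ carries $X_1+y_W$ and the values of its $\sigma$ chosen functionals. Each link uses at most $d+\sigma$ symbols.

A terminal of kind (1) adds $X_1$ to $X_2+X_3$. A terminal of kind (2) computes $y_W$, then $X_1$, then the sum. A terminal of kind (3) obtains $y_W$ for all $W\in\Gamma$, and hence $X_3$. Writing $\mathbb K$ as an $\F$-vector space gives a code over $\F$ with the same rate.
\end{IEEEproof}

Below, a \emph{fresh} subspace is a new direct summand added to the ambient space.

\subsection{Cycles of Covers}
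The next construction adds up many entropies while keeping every cover small.

\begin{lem}\label{cycle}
Let $Q\geq2$, and let $\Gamma_1,\ldots,\Gamma_Q$ be subsets of $\mathcal W$ in a scheme, possibly empty or repeated. Let $\nu,y_1,\ldots,y_Q$ be real numbers with
$$0\leq y_i\leq\nu-5,\qquad Q\nu-\textstyle\sum_iy_i\in\mathbb Z.$$
One can add new links, ties among them, and $Q$ covers so that the following hold.
\begin{itemize}
\item[(1)] Every $(d,c)$ code satisfies
$$Q(d-\nu\sigma)\leq\textstyle\sum_i\big(h(\Gamma_i)-y_i\sigma\big).$$
\item[(2)] Every $\sigma$-arrangement extends to the new links so that the $i$th new cover has dimension at least
$$\nu\sigma+\dim\langle\Gamma_i\rangle-y_i\sigma-1.$$
\end{itemize}
\end{lem}
\begin{IEEEproof}
Put $x_1=0$. Define integers $b_i$ and numbers $x_{i+1}\in[0,1)$ by
$$b_i+x_{i+1}=x_i+\nu-4-y_i.$$
The hypotheses give $b_i\geq1$ and $x_{Q+1}=0$, so we read indices modulo $Q$. Summing gives
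\begin{equation}\label{bsum}
\textstyle\sum_i(4+b_i)=Q\nu-\sum_iy_i.
\end{equation}
For each $i$, add $P_i,P_i'$ to $\mathcal P$ and $W_i,W_{i,1},\ldots,W_{i,b_i}$ to $\mathcal W$. Add the ties
$$(\{P_i\},W_i),\quad(\{P_i'\},W_i),\quad(\{P_i,P_i'\},W_{i,k})$$
for $1\leq k\leq b_i$, and the cover
$$\{W_i,W_{i,1},\ldots,W_{i,b_i},W_{i+1}\}\cup\Gamma_i.$$

(1) By submodularity and Lemma \ref{conv},
$$h(W_i)+h(W_i,P_i,P_i')\leq h(W_i,P_i)+h(W_i,P_i')\leq4\sigma.$$
The $i$th cover therefore gives
\begin{align*}
d&\leq h(W_i,P_i,P_i')+b_i\sigma+h(W_{i+1})+h(\Gamma_i)\\
&\leq(4+b_i)\sigma-h(W_i)+h(W_{i+1})+h(\Gamma_i).
\end{align*}
Sum over $i$ and use (\ref{bsum}).

(2) Let $k_i=\lfloor x_i\sigma\rfloor$. Take $P_i$ and $P_i'$ fresh of dimension $\sigma$. Let $W_i$ be the sum of a $k_i$-dimensional subspace of $P_i$, a $k_i$-dimensional subspace of $P_i'$, and a fresh subspace of dimension $\sigma-k_i$. Let each $W_{i,k}$ be the sum of $P_i$, $P_i'$ and a fresh subspace of dimension $\sigma$. All new ties are satisfied. The $i$th cover has dimension
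$$(3\sigma-k_i)+b_i\sigma+(\sigma+k_{i+1})+\dim\langle\Gamma_i\rangle,$$
which is at least the stated bound.
\end{IEEEproof}

\begin{exam}
Take $Q=2$, $\nu=11/2$, $\Gamma_i=\emptyset$ and $y_i=0$. Then $b_1=1$ and $b_2=2$, and the network has $13$ terminals. Every code has $2d\leq11\sigma$. For $\sigma=2$, both covers have dimension $11$. So this $3$s$/13$t network has capacity $11/13$, which is not of the form $k/(k+1)$.
\end{exam}

\subsection{From Information Inequalities to Networks}
\begin{defn}[Sharp Pair]\label{sharp}
A pair $(L_1,L_2)$ of forms in the same variables is \emph{sharp for} $\xi\in\mathbb R$ if the following hold.
\begin{itemize}
\item[(1)] $L_1\leq\xi L_2$ for all random variables.
\item[(2)] There are integers $\sigma_T\to\infty$ and regular rank functions $\rho_T\leq\sigma_T$ such that $L_1(\rho_T)/\sigma_T\to\xi$ and $L_2(\rho_T)/\sigma_T\to1$.
\end{itemize}
\end{defn}

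\begin{lem}\label{transfer}
Let $(L_1,L_2)$ be sharp for $\xi\in[0,3]$. Suppose that $\nu\geq8$, that $Q\geq9(\|L_1\|+\|L_2\|)$ is an integer, and that $Q\nu-\xi\in\mathbb Z$. Then the network of some scheme realizes $\nu/(\nu+1)$.
\end{lem}
\begin{IEEEproof}
Passing to a subsequence, assume that $\rho_T/\sigma_T$ converges to a set function $g^*$ with values in $[0,1]$. Then $L_1(g^*)=\xi$ and $L_2(g^*)=1$.

\emph{Construction.} Put into $\mathcal P$ a link $P_*$ and a link $P_v$ for each variable $Y_v$. For a code, define $g(A)=h(P_A\mid P_*)$. This function is an average of entropy functions, so
\begin{equation}\label{valid}
L_1(g)\leq\xi L_2(g).
\end{equation}

Carry out the following steps for $L=L_1$ and again for $L=L_1-3L_2$. Write $L$ as a sum of terms $\pm H(Y_A)$, with $|\lambda_A|$ terms for each $A$. Each term produces new links and some \emph{items}. An item is a subset of $\mathcal W$ with an integer offset and a real target.

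For a term $+H(Y_A)$, add a link $W$ and the tie $(P_A\cup\{P_*\},W)$. The item is $\{W\}$, with offset $2$ and target $2+g^*(A)$. By Lemma \ref{conv},
\begin{equation}\label{plus}
h(W)-2\sigma\leq g(A).
\end{equation}

For a term $-H(Y_A)$, add links $W,W'$. Add the ties $(\{P\},W)$ and $(\{P\},W')$ for every $P\in P_A\cup\{P_*\}$. One item is $\{W,W'\}$, with offset $3$ and target $3-g^*(A)$. The other items are $|A|$ copies each of $\{W\}$ and $\{W'\}$, with offset and target $2$.

To bound these items, let $z=2\sigma-h(W)$ and $z'=2\sigma-h(W')$. For $v\in A$ we have $h(P_v,W)\leq2\sigma$, so $h(P_v\mid W)\leq z$. The same holds for $W'$ and $z'$. Hence
\begin{align*}
h(W,P_*,P_A)&\leq h(P_*)+\sigma+|A|z,\\
h(W',P_*,P_A)&\leq2\sigma+|A|z'.
\end{align*}
By submodularity, the left sides add up to at least $h(P_*,P_A)+h(W,W')$. Thus
\begin{equation}\label{minus}
h(W,W')-3\sigma-|A|(z+z')\leq-g(A).
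\end{equation}

There are at most $3\|L\|\leq Q$ items for $L$. Add empty items, with offset and target $0$, until there are exactly $Q$. Call them $\Gamma_i$, with offsets $o_i$ and targets $y_i$. By the choice of targets, and by (\ref{plus}) and (\ref{minus}),
\begin{align}
\textstyle\sum_i(y_i-o_i)&=L(g^*),\label{targets}\\
\textstyle\sum_i\big(h(\Gamma_i)-o_i\sigma\big)&\leq L(g).\label{items}
\end{align}
Now $L(g^*)$ is $\xi$ or $\xi-3$, so $Q\nu-\sum_iy_i$ is an integer. Also $0\leq y_i\leq3\leq\nu-5$. Apply Lemma \ref{cycle} to these items. The two cycles, one for each choice of $L$, provide all the covers of the scheme.

\emph{Upper bound.} Lemma \ref{cycle}(1), (\ref{targets}) and (\ref{items}) give $Q(d-\nu\sigma)\leq L(g)-\sigma L(g^*)$ for both choices of $L$. By (\ref{valid}),
\begin{align*}
Q(d-\nu\sigma)&\leq\xi\,\big(L_2(g)-\sigma\big),\\
Q(d-\nu\sigma)&\leq(\xi-3)\big(L_2(g)-\sigma\big).
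\end{align*}
Since $0\leq\xi\leq3$, one of the right sides is at most $0$. So $d\leq\nu(c-d)$, that is, $d/c\leq\nu/(\nu+1)$.

\emph{Lower bound.} Fix $\F$, let $\sigma=\sigma_T$, and take subspaces $Y_v$ with rank function $\rho_T$. Let $P_*$ be fresh of dimension $\sigma$. Let $P_v$ be the sum of $Y_v$ and a subspace of $P_*$, chosen so that $\dim P_v=\sigma$.

For a positive term, let $W$ be the sum of $P_*$, $\langle Y_A\rangle$ and a fresh subspace of dimension $\sigma$. Its tie holds, and $\dim W=2\sigma+\rho_T(A)$.

For a negative term, let each of $W,W'$ be the sum of $P_*$, $\langle Y_A\rangle$ and its own fresh subspace of dimension $\sigma-\rho_T(A)$. Each has dimension $2\sigma$ and contains the $\sigma$-dimensional spaces tied to it, so the ties hold. Moreover, $\dim\langle W,W'\rangle=3\sigma-\rho_T(A)$.

Thus $\dim\langle\Gamma_i\rangle/\sigma_T\to y_i$ for every item. By Lemma \ref{cycle}(2), all covers have dimension at least $(\nu-o(1))\sigma_T$. Lemma \ref{ach} gives linear codes whose rates tend to $\nu/(\nu+1)$.
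\end{IEEEproof}

\section{The Capacities of a Subclass of $3$-source Sum-Networks}
To apply Lemma \ref{transfer} to a given $\nu$, we need a sharp pair for a number congruent to $Q\nu$ modulo $1$, and its size must be small compared with $Q$. We obtain it from linear inequalities between functions of words.

\subsection{Word Inequalities}
Let $\Sigma$ be a finite alphabet, $\Sigma^*$ the set of words, and $\epsilon$ the empty word. Fix a finite set of \emph{names}. Each name $q$ stands for an unknown function $f_q:\Sigma^*\to[0,\infty)$.

\begin{defn}[Rule]\label{rule}
A \emph{rule} is a requirement
\begin{equation}\label{eqrule}
\sum_{q\in\alpha}f_q(wu)\leq\sum_{q\in\beta}f_q(vw)\quad\text{for all }w\in\Sigma^*.
\end{equation}
Here $u,v\in\Sigma\cup\{\epsilon\}$, and $\alpha,\beta$ are disjoint sets of names with $|\alpha|\in\{1,2\}$. A \emph{finite solution} of a set of rules is a family $m=(m_q)$ of finitely supported functions with nonnegative integer values that satisfies them. Its weight is
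$$\mathrm{wt}(m)=\sum_q\sum_w(|w|+1)\,m_q(w).$$
\end{defn}

A rule contains infinitely many inequalities. The next lemma controls all of them by a single form $\eta$, with an error that grows only linearly in $|w|$.

\begin{lem}\label{word}
For every finite set of rules, one can construct forms $\eta$ and $F_q$, one for each name $q$, with the following properties.
\begin{itemize}
\item[(1)] For any random variables, $\eta\geq0$, and there are bounded functions $f_q\geq0$ with $f_q(\epsilon)=F_q$ that satisfy every inequality (\ref{eqrule}) up to an additive error of $11(|w|+1)\eta$.
\item[(2)] For every finite solution $m$, there is a regular rank function $\rho\leq2\,\mathrm{wt}(m)$ with $\eta(\rho)=0$ and $F_q(\rho)=2m_q(\epsilon)$ for all $q$.
\item[(3)] If $\Sigma$ is fixed and there are at most $k$ names and $k$ rules, then all these forms have size $O(k^2)$.
\end{itemize}
\end{lem}
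\begin{IEEEproof}
See Appendix A.
\end{IEEEproof}

Rules can remove a letter at one end of a word and add a letter at the other, so they can follow the steps of a queue machine. We let such a machine compute the digits of $\nu$. The error made in computing a digit is then multiplied by a geometrically decreasing factor, and the total error stays linear in $\eta$.

\begin{lem}\label{digits}
Let $\nu$ be subexponentially computable. For each $j\geq1$, there are a number $\xi_j\in[1,3]$ with $4^j\nu-\xi_j\in\mathbb Z$ and a pair $(L_1,L_2)$ that is sharp for $\xi_j$, such that
$$\|L_1\|+\|L_2\|\leq2^{j+o(j)}\quad\text{as }j\to\infty.$$
\end{lem}
\begin{IEEEproof}
See Appendix B.
\end{IEEEproof}

\subsection{Main Result}
\begin{thm}\label{main}
Let $R$ be a rational number in $[5/6,1)$ or a subexponentially computable real number in $[8/9,1)$. For some $n$, there is a terminal-separable $3$s$/n$t sum-network whose capacity and linear capacity both equal $R$ over every finite field.
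\end{thm}
\begin{IEEEproof}
Put $\nu=R/(1-R)$, so that $R=\nu/(\nu+1)$.

In the first case, $\nu$ is rational and $\nu\geq5$. Choose $Q\geq2$ with $Q\nu\in\mathbb Z$, and apply Lemma \ref{cycle} to the empty scheme with $\Gamma_i=\emptyset$ and $y_i=0$. Part (1) gives $d/c\leq R$ for every code. Part (2) and Lemma \ref{ach} give linear codes whose rates tend to $R$ as $\sigma\to\infty$.

In the second case, $\nu$ is subexponentially computable and $\nu\geq8$. For large $j$, the pair in Lemma \ref{digits} satisfies $9(\|L_1\|+\|L_2\|)\leq4^j$. Apply Lemma \ref{transfer} with $Q=4^j$ and $\xi=\xi_j$.
\end{IEEEproof}

For instance, $2\sqrt2/3$, $e/3$ and $3/\pi$ are capacities of terminal-separable $3$s$/n$t sum-networks.

In an ordinary network, each terminal demands one of the messages. Codes and capacity are otherwise defined as in Section II.

\begin{cor}
Every $R$ as in Theorem \ref{main} is the capacity, and the linear capacity, of an ordinary network with three messages, over every finite field.
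\end{cor}
\begin{IEEEproof}
Keep the graph, and let the terminals of kinds (1), (2) and (3) demand $X_2$, $X_1$ and $X_3$, respectively. Lemma \ref{conv} holds with $h=H(\,\cdot\mid X_1,X_2)$, by the same calculations. Lemma \ref{ach} holds when each $P$ carries $X_2$ in place of $X_2+X_3$. The remaining proofs use the network only through these two lemmas and the fact that $h$ is a conditional entropy.
\end{IEEEproof}

The next corollary contrasts with the polynomial time test for scalar linear solvability in \cite{Song14}.

\begin{cor}
Fix a finite field and a rational $R\in(8/9,1)$. No algorithm decides whether a given terminal-separable $3$s$/n$t sum-network has capacity at least $R$. The same holds for capacity greater than $R$.
\end{cor}
\begin{IEEEproof}
Let $\nu_0=R/(1-R)>8$. Given a Turing machine, put $\delta=(\nu_0-8)2^{-k}$ if it halts on the empty input after exactly $k$ steps, and $\delta=0$ if it never halts. Let $\nu=\nu_0-\delta\geq8$.

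Simulating $t+O(1)$ steps approximates $\nu$ within $2^{-t}$. So we can write down the queue machine of Appendix B and a polynomial bound on its running time. From these we can compute the forms of Lemma \ref{digits}, the integer $4^j\nu-\xi_j$, and a $j$ large enough for Lemma \ref{transfer}.

The only remaining data in the network are the positive integers $b_i$ in its two cycles. By (\ref{bsum}) and (\ref{targets}), their sum in each cycle is an integer that we can compute. List the finitely many networks obtained from all choices of the $b_i$ with these sums. The upper bound uses only the sums, so every listed network has capacity at most $\nu/(\nu+1)$. One of them has exactly this capacity.

Hence some listed network has capacity at least $R$ if and only if the machine never halts. With $\nu=\nu_0+\delta$, some listed network has capacity greater than $R$ if and only if the machine halts.
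\end{IEEEproof}

\section{Conclusions and Discussions}
Terminal separability makes scalar linear solvability easy to decide. Nevertheless, the capacities of terminal-separable $3$s$/n$t networks include all subexponentially computable numbers in $[8/9,1)$. Our networks have a single layer of coding links, each of which sees only two sources. Lemma \ref{digits} also shows that the optimal constant in a linear information inequality can be transcendental.

We have not determined the full set of capacities. We do not claim that the endpoints $5/6$ and $8/9$ are optimal, and our method does not produce noncomputable values. Reversing a sum-network preserves its linear codes \cite{Rai12}, so the numbers in Theorem \ref{main} are also linear capacities of sum-networks with three terminals. We make no claim about nonlinear codes on the reversed networks.

\appendices
\section{Proof of Lemma \ref{word}}
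\subsection{The Forms}
A \emph{layer} $\mathbf U$ consists of variables $V_q,B_q,C_q$ for each name $q$, and one variable $Z$ for each rule. Let $\mathbf U'$ be a second layer, with primed variables. Let $\mathbf M$ consist of variables $M_{q,a}$ for all names $q$ and letters $a$. A set of names used as a subscript denotes the corresponding tuple, which is constant if the set is empty.

Define $\eta_0(\mathbf U,\mathbf U',\mathbf M)$ to be the sum of the following nonnegative quantities:
\begin{itemize}
\item[(a)] $I(\mathbf U;\mathbf U')$;
\item[(b)] $H(B_q,C_q\mid V_q)$ and $H(M_{q,a}\mid V_q,V_q')$, for all $q$ and $a$;
\end{itemize}
and, for each rule (\ref{eqrule}) with its variable $Z$,
\begin{itemize}
\item[(c)] $I(Z;V_\alpha)$, and also $I(V_{q_1};V_{q_2})$ if $\alpha=\{q_1,q_2\}$ has two elements;
\item[(d)] $H(M_{\beta,a}\mid M_{\alpha,a},Z,Z')$, for all $a$;
\item[(e)] $H(B_\alpha\mid B_\beta,Z)$ if $u=\epsilon$, and $H(B'_\alpha\mid B_\beta,Z,M_{\alpha,u})$ otherwise;
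\item[(f)] $I(N,Z';V'_\alpha\mid C'_\alpha)$, where $N=C'_\beta$ if $v=\epsilon$, and $N=(C_\beta,M_{\beta,v})$ otherwise.
\end{itemize}
Take a further family $\overline{\mathbf M}$ indexed like $\mathbf M$, and set
\begin{align*}
\eta&=\eta_0(\mathbf U,\mathbf U',\mathbf M)+\eta_0(\mathbf U',\mathbf U,\overline{\mathbf M}),\\
F_q&=H(B_q\mid C_q)+H(B_q'\mid C_q').
\end{align*}
There are $O(k)$ variables and $O(k)$ entropy terms. This proves part (3).

\subsection{Proof of Part (1)}
We first make the two layers identically distributed. Take two independent copies of all the variables, marked $[1]$ and $[2]$. Form new variables by pairing corresponding entries:
\begin{gather*}
\mathbf U=(\mathbf U[1],\mathbf U'[2]),\qquad\mathbf U'=(\mathbf U[2],\mathbf U'[1]),\\
\mathbf M=(\mathbf M[1],\overline{\mathbf M}[2]).
\end{gather*}
The new layers have the same distribution. Entropy is additive over the two copies. So for the new variables, $\eta_0$ equals the original $\eta$, and $H(B_q\mid C_q)$ equals the original $F_q$. We work with the new variables from now on.

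Build a stationary process $(\mathbf M^i,\mathbf U^i)_{i\in\mathbb Z}$ as follows. Given the past, draw $(\mathbf M^i,\mathbf U^i)$ from the law of $(\mathbf M,\mathbf U')$ conditioned on $\mathbf U=\mathbf U^{i-1}$. Then each triple $(\mathbf U^{i-1},\mathbf U^i,\mathbf M^i)$ has the law of $(\mathbf U,\mathbf U',\mathbf M)$. For $w=w_1\cdots w_\ell$, define
$$f_q(w)=H\big(B_q^\ell\mid C_q^0,M^1_{q,w_1},\ldots,M^\ell_{q,w_\ell}\big).$$
Then $0\leq f_q\leq H(B_q)$ and $f_q(\epsilon)=F_q$.

We need one estimate. Suppose $(\Phi_0,\Psi_0,C)$ is a function of the process up to time $0$, and $(\Phi_i,\Psi_i)$ is a function of $\mathbf U^i$ for $1\leq i\leq e$. Write $\Phi=(\Phi_0,\ldots,\Phi_e)$, and similarly $\Psi$. Then
\begin{equation}\label{block}
I(\Phi;\Psi\mid C)\leq I(\Phi_0;\Psi_0\mid C)+\sum_{i=1}^eI(\Phi_i;\Psi_i)+e\eta.
\end{equation}
Indeed, by the Markov property and (a), the mutual information between $\mathbf U^i$ and the process up to time $i-1$ is at most $\eta$. The chain rule gives
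$$H(\Phi,\Psi\mid C)\geq H(\Phi_0,\Psi_0\mid C)+\sum_{i=1}^eH(\Phi_i,\Psi_i)-e\eta.$$
Bounding $H(\Phi\mid C)$ and $H(\Psi\mid C)$ by subadditivity yields (\ref{block}).

Now fix a rule and a word $w$ of length $\ell$. Put $e=\ell+|u|\leq\ell+1$ and $\mathbf Z=(Z^0,\ldots,Z^\ell)$. For $q\in\alpha$, let $\mathbf V_q=(V_q^0,\ldots,V_q^e)$, and let $J_q$ list the variables $M^i_{q,a}$ for $1\leq i\leq e$, where $a$ is the $i$th letter of $wu$. For $q\in\beta$, define $J_q$ in the same way from $w$, for $1\leq i\leq\ell$. Let $N^0=C_\beta^0$ if $v=\epsilon$, and $N^0=(C_\beta^{-1},M^0_{\beta,v})$ otherwise.

By stationarity and subadditivity, then (d), and then (e),
\begin{align}
\sum_{q\in\beta}f_q(vw)&\geq H(B_\beta^\ell\mid N^0,J_\beta)\notag\\
&\geq H(B_\beta^\ell\mid N^0,\mathbf Z,C_\alpha^0,J_\alpha)-\ell\eta\notag\\
&\geq H(B_\alpha^e\mid N^0,\mathbf Z,C_\alpha^0,J_\alpha)-(\ell+1)\eta.\label{step1}
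\end{align}
Removing $(N^0,\mathbf Z)$ from the last conditioning increases the entropy by
\begin{align}
&I(B_\alpha^e;N^0,\mathbf Z\mid C_\alpha^0,J_\alpha)\notag\\
&\quad\leq I(\mathbf V_\alpha;N^0,\mathbf Z\mid C_\alpha^0)+H(B_\alpha^e,J_\alpha\mid\mathbf V_\alpha)\notag\\
&\quad\leq(\ell+1+e)\eta+(e+1)\eta\leq(3\ell+4)\eta.\label{step2}
\end{align}
The first term was bounded by (\ref{block}), using (f) at time $0$ and (c) at times $1,\ldots,\ell$. The second was bounded by (b).

If $\alpha=\{q\}$, then $H(B_\alpha^e\mid C_\alpha^0,J_\alpha)=f_q(wu)$. If $\alpha=\{q_1,q_2\}$, put $\Xi_q=(B_q^e,C_q^0,J_q)$. By (\ref{block}), (c) and (b),
\begin{align}
&\sum_{q\in\alpha}f_q(wu)-H(B_\alpha^e\mid C_\alpha^0,J_\alpha)\leq I(\Xi_{q_1};\Xi_{q_2})\notag\\
&\quad\leq I(\mathbf V_{q_1};\mathbf V_{q_2})+\sum_{q\in\alpha}H(\Xi_q\mid\mathbf V_q)\notag\\
&\quad\leq(2e+1)\eta+(e+2)\eta\leq(3\ell+6)\eta.\label{step3}
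\end{align}
The errors in (\ref{step1})--(\ref{step3}) add up to $(7\ell+11)\eta\leq11(\ell+1)\eta$, as required.

\subsection{Proof of Part (2)}
Let $m$ be a finite solution. A \emph{path} for $w=w_1\cdots w_\ell$ is an $\F$-vector space with basis $\mathbf e_0,\ldots,\mathbf e_\ell$. For each letter $a$, define a linear map $\psi_a$ on it by $\psi_a\mathbf e_{i-1}=\mathbf e_i$ if $w_i=a$, with all other basis vectors sent to $0$. Let $\mathcal V_q$ be the direct sum, over all $w$, of $m_q(w)$ paths for $w$.

Choose all $V_q,V_q'\in\mathcal V_q$ independently and uniformly. Let $B_q$ list the last coordinate of $V_q$ on every path. Let $C_q$ list all coordinates of $V_q$ except the $0$th coordinate of every path. Put
$$M_{q,a}=V_q'-\psi_aV_q,\qquad\overline M_{q,a}=V_q-\psi_aV_q'.$$

Consider a rule. Since $m$ satisfies it, for each $w$ we can match the paths for $wu$ in $\mathcal V_\alpha$ to distinct paths for $vw$ in $\mathcal V_\beta$. Define $\varphi:\mathcal V_\alpha\to\mathcal V_\beta$ by $\varphi\mathbf e_i=\mathbf e_{i+|v|}$ for $0\leq i\leq|w|$ on each matched pair, with all other basis vectors sent to $0$. A check on basis vectors gives $\varphi\psi_a=\psi_a\varphi$. Put
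$$Z=V_\beta-\varphi V_\alpha.$$
Define the primed layer from the $V_q'$ in the same way.

The quantities (a) and (b) vanish by construction. So do those in (c), because the $V_q$ are independent and uniform and $\alpha\cap\beta=\emptyset$. For (d), we have
$$M_{\beta,a}=Z'-\psi_aZ+\varphi M_{\alpha,a}.$$

For (e), the pair $(B_\beta,Z)$ determines coordinate $|w|$ of $V_\alpha$ on every path for a word $wu$. If $u=\epsilon$, these coordinates form $B_\alpha$. Otherwise they are the last coordinates of $\psi_uV_\alpha$ on these paths, and the last coordinates of $\psi_uV_\alpha$ on all other paths are $0$. Adding the last coordinates of $M_{\alpha,u}$ gives $B'_\alpha$.

For (f), let $y\in\mathcal V_\alpha$ be supported on the $0$th coordinates. It suffices to show that the law of $(N,Z')$ given $V'_\alpha$ is unchanged when $V'_\alpha$ is translated by $y$. Translate $V'_\beta$ by $\varphi y$ at the same time, which fixes $Z'$.
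\begin{itemize}
\item If $v=\epsilon$, then $\varphi y$ is supported on the $0$th coordinates, so $N=C'_\beta$ is also fixed.
\item Otherwise, $\varphi y=\psi_vy^*$ for some $y^*\in\mathcal V_\beta$ supported on the $0$th coordinates. Translating $V_\beta$ by $y^*$ as well fixes $N=(C_\beta,M_{\beta,v})$.
\end{itemize}
These translations preserve the uniform distribution, so (f) vanishes.

The construction is symmetric in the two layers. Hence $\eta=0$. The last coordinate of a path is missing from $C_q$ exactly when its word is empty, so $F_q=2m_q(\epsilon)$.

All the variables are linear functions of $2\,\mathrm{wt}(m)$ independent uniform coordinates. Their entropy function $\rho$ is therefore the rank function of the associated spaces of linear functionals, and $\rho\leq2\,\mathrm{wt}(m)$. Each scalar component of each variable is a coordinate or a difference of two coordinates. Regard these components as edges of a graph whose vertices are the coordinates and one extra vertex representing $0$. The rank of any set of them is the size of a spanning forest, which does not depend on $\F$. Thus $\rho$ is regular.\hfill$\blacksquare$

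\section{Proof of Lemma \ref{digits}}
\subsection{Digits and a Queue Machine}
For $t\geq0$, approximate $4^t\nu$ within $1/2$ by a fixed algorithm, round to a nearest integer, and subtract $2$. This gives, in time $2^{o(t)}$, an integer $a_t$ with
$$\xi_t:=4^t\nu-a_t\in[1,3].$$
For $t\geq1$, let $r_t=a_t-4a_{t-1}=4\xi_{t-1}-\xi_t$. Then $r_t\in\{1,\ldots,11\}$ and
\begin{equation}\label{xi}
\xi_j=\sum_{t>j}r_t4^{j-t}.
\end{equation}

A \emph{queue machine} has finitely many states, and its configurations are pairs $(q,w)$ of a state and a word. There are two halting states, $\acc$ and $\rej$. Every other state $q$ is of one of two kinds:
\begin{itemize}
\item a writing state, with moves $(q,w)\to(q',aw)$, where $q'$ and $a$ depend on $q$;
\item a reading state, with moves $(q,wa)\to(q',w)$, where $q'$ depends on $q$ and $a$.
\end{itemize}
We may assume $q'\neq q$ by recording the parity of the time in the nonhalting states. Such a machine simulates a Turing machine with polynomial slowdown in the standard way. It stores the tape as a cyclic word with an end marker, and rotates that word once per simulated step.

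So there is a queue machine with a letter $1$ and distinct initial states $q_1,\ldots,q_{11}$ that behaves as follows. For $t\geq1$, the run from $(q_i,1^t)$ halts within $\tau(t)=2^{o(t)}$ steps. It ends at $(\acc,1^t)$ if $i\leq r_t$, and in state $\rej$ otherwise. We take $\tau(t)>t$, so all words on these runs are shorter than $2\tau(t)$.

\subsection{The Rules}
Fix $j$. The names are the states of the machine, further names $p_0,\ldots,p_j$, and four auxiliary names described below. Write $p=p_j$.

Each writing move gives the rule $f_q(w)\leq f_{q'}(aw)$, and each reading move gives the rule $f_q(wa)\leq f_{q'}(w)$. We add $f_\rej(w)\leq0$, together with
\begin{align}
2f_\acc(w1)&\leq f_\acc(w),\label{r1}\\
2f_p(w)&\leq f_p(1w)+\textstyle\sum_{i=1}^{11}f_{q_i}(1w),\label{r2}\\
f_{p_{i-1}}(w)&\leq f_{p_i}(1w),\qquad1\leq i\leq j.\label{r3}
\end{align}
Each of (\ref{r1}) and (\ref{r2}) abbreviates three rules. For a left side $2f_q(wu)$, take two auxiliary names $q^+,q^-$. Require $f_q(wu)\leq f_{q^+}(w)$ and $f_q(wu)\leq f_{q^-}(w)$, and bound $f_{q^+}(w)+f_{q^-}(w)$ by the given right side.

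There are $j+O(1)$ names and rules. Let $\eta$ and $F_q$ be the forms from Lemma \ref{word}.

\subsection{The Inequality}
Take any random variables and the functions $f_q$ from Lemma \ref{word}(1). The implied constants in this subsection are absolute. Induction on (\ref{r1}) gives
$$f_\acc(1^t)\leq2^{-t}F_\acc+O(t)\,\eta.$$
Follow the run from each $(q_i,1^t)$. It has at most $\tau(t)$ steps, and each costs an error of $O(\tau(t))\,\eta$. Exactly $r_t$ of these runs accept, so
$$\sum_{i=1}^{11}f_{q_i}(1^t)\leq r_t2^{-t}F_\acc+O(\tau(t)^2)\,\eta.$$
By (\ref{r2}),
$$2f_p(1^{t-1})\leq f_p(1^t)+r_t2^{-t}F_\acc+O(\tau(t)^2)\,\eta.$$
Multiply by $2^{j-t}$ and sum over $t>j$. The terms in $f_p$ telescope, and $2^{j-t}f_p(1^t)\to0$ because $f_p$ is bounded. By (\ref{r3}), we also have $F_{p_0}\leq f_p(1^j)+O(j^2)\,\eta$. Using (\ref{xi}), we conclude that
\begin{equation}\label{final}
F_{p_0}\leq2^{-j}\xi_jF_\acc+K_j\eta,
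\end{equation}
where $K_j$ is a positive integer, independent of the random variables, with
$$K_j=O\Big(\sum_{t>j}2^{j-t}\tau(t)^2\Big)=2^{o(j)}.$$

\subsection{Sharpness}
For $T>j$, define $m$ as follows, with all unspecified values equal to $0$.
\begin{itemize}
\item Put $m_\acc(1^t)=4^T2^{-t}$ for $0\leq t\leq T$.
\item For $j<t\leq T$ and $i\leq r_t$, put $m_q(w)=4^T2^{-t}$ at every configuration $(q,w)$ on the run from $(q_i,1^t)$. This is consistent, since such a configuration determines the end of its run, and hence $t$.
\item Put $m_p(1^t)=4^T2^t\sum_{t<k\leq T}r_k4^{-k}$ for $j\leq t\leq T$.
\item Put $m_{p_i}(1^i)=m_p(1^j)$ for $0\leq i<j$.
\item For the auxiliary names, put $m_{q^\pm}(w)=m_q(wu)$.
\end{itemize}
All values are integers. The machine rules hold because $m$ is constant along each of these runs. Rules (\ref{r1}) and (\ref{r3}) are immediate. Rule (\ref{r2}) follows from the identity
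$$2m_p(1^{t-1})=m_p(1^t)+r_t4^T2^{-t},\qquad j<t\leq T.$$
So $m$ is a finite solution.

By (\ref{xi}), $m_p(1^t)\leq3\cdot4^T2^{-t}$. The runs for a given $t$ contribute $O(4^T2^{-t}\tau(t)^2)$ to the weight, and the names $p_0,\ldots,p_{j-1}$ contribute $O(4^Tj^22^{-j})$. Hence $\mathrm{wt}(m)\leq D4^T$ for an integer $D=O\big(\sum_{t\geq1}2^{-t}\tau(t)^2\big)$ that does not depend on $j$ or $T$.

Set
$$L_1=2^jD\,(F_{p_0}-K_j\eta),\qquad L_2=D\,F_\acc,$$
and $\sigma_T=2D4^T$. By (\ref{final}), $L_1\leq\xi_jL_2$ for all random variables. Lemma \ref{word}(2) gives regular rank functions $\rho_T\leq\sigma_T$ with
$$\frac{L_2(\rho_T)}{\sigma_T}=1,\qquad\frac{L_1(\rho_T)}{\sigma_T}=\sum_{j<t\leq T}r_t4^{j-t}\longrightarrow\xi_j.$$
Thus $(L_1,L_2)$ is sharp for $\xi_j$. By Lemma \ref{word}(3),
$$\|L_1\|+\|L_2\|=O(2^jK_jj^2)\leq2^{j+o(j)}.$$
This completes the proof.\hfill$\blacksquare$

\end{document}
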